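# A short proof of the spatial second welfare theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the second welfare theorem with transport costs of Bacon, Carlier and Nazaret, together with the existence and duality results on which it rests. The assumptions are theirs: a compact region, continuous nonnegative costs vanishing on the diagonal, a concave, nondecreasing, upper semicontinuous and uniformly sublinear utility, and a feasible allocation of finite utility. One minimax argument yields both an integrable optimal allocation and the absence of a duality gap. Komlós' theorem, Fenchel–Rockafellar duality, Kantorovich duality and the theory of convex integral functionals are not used. Optimal prices exist under the original qualification condition, provided every good is in positive total supply.

**Keywords:** exchange economy, optimal transport, second welfare theorem, minimax.

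**MS Classification:** 49Q22, 49J35, 91B72.

## 1 Introduction

This note concerns the model of spatial trade introduced by Bacon, Carlier and Nazaret [1]. Several goods are spread over a region and can be moved at a cost. A planner redistributes them so as to maximize total utility net of transport costs. The main result of [1], Theorem 4.1 there, states that a solution of this problem and a solution of the associated price problem form an equilibrium after monetary transfers. The substance of the result is that the two problems have the same value and that the planner's problem has an integrable solution. Neither fact is obvious, since maximizing sequences may concentrate on negligible sets. For background on optimal transport and its economic uses, see Santambrogio [10] and Galichon [5].

The only earlier proof we know is that of [1], which treats these two facts separately. Existence is obtained from the theorem of Komlós [6], by comparing the almost everywhere limit of a maximizing sequence with its weak-∗ limit and then repairing the latter. Equality of the values is obtained from the Fenchel–Rockafellar theorem. The two conjugates involved are computed by Kantorovich duality and by the results of Rockafellar [9] on integral functionals, and the resulting relaxed problem is then identified with the original one.

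We obtain both facts at once, without a maximizing sequence or a relaxed problem. Let $D$ be the value of the price problem. We first find a shipping plan whose Lagrangian is at least $D$ at *all* prices that are bounded and bounded away from zero. This plan may deliver goods to a negligible set. Prices on such a set can be lowered without affecting consumers, so these deliveries can be cancelled and the bound still holds. The remaining deliveries have a density. Minimizing over prices, one location at a time, shows that the welfare of this density is at least $D$. It is therefore optimal, and there is no gap.

The ingredients have clear precedents. The first step is essentially a case of the minimax theorem of Fan [4]. We prove it directly with a sum of squared positive parts, a device found in Brown and von Neumann [3]. Minimax arguments are a known route to transport duality, see in particular Liero, Mielke and Savaré [7] for problems with penalized marginals. The last step is an elementary case of the interchange of infimum and integral studied by Rockafellar [9] and by Bouchitté and Valadier [2]. The idea of leaving singular deliveries at their origin comes from [1], as does the compactness argument for optimal prices, which we only shorten. Our contribution is to apply the cancellation to the minimax inequality, which merges existence and duality into one argument. That argument uses only basic measure theory, including weak-∗ compactness, and convex functions on $\mathbb R^N$.

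Section 2 describes the model. Existence and duality are proved in section 3, and the welfare theorem is deduced in section 4.

## 2 Assumptions and notations

Let $X$ be a compact metric space and $m$ a finite nonnegative Borel measure on $X$. For $i=1,\dots,N$, good $i$ has initial distribution $\mu_i=\alpha_i m$, with $0\le\alpha_i\in L^1(m)$, and a transport cost $c_i$ such that

$$c_i\in C(X\times X),\qquad c_i\ge 0,\qquad c_i(x,x)=0\ \text{ for all }x\in X. \tag{2.1}$$

The set of feasible allocations is

$$\mathcal A:=\Big\{\beta\in L^1(m)^N:\ \beta_i\ge0,\ \int_X\beta_i\,\mathrm dm=\mu_i(X)\ \text{ for all } i\Big\}.$$

We always use finite Borel representatives of densities. The utility $U:X\times\mathbb R_+^N\to\mathbb R\cup\{-\infty\}$ is such that $U(\cdot,b)$ is $m$-measurable for each $b$, and

$$U(y,\cdot)\text{ is usc, concave and nondecreasing for $m$-a.e. }y. \tag{2.2}$$

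For each $\delta>0$, there is a constant $C_\delta\geq 0$ such that, for $m$-a.e. $y$,

$$U(y,b)\le \delta\sum_i b_i+C_\delta\quad\text{for all }b\in\mathbb R^N_+. \tag{2.3}$$

Finally,

$$\int_XU(y,\overline\alpha(y))\,\mathrm dm(y)>-\infty\quad\text{for some }\overline\alpha\in\mathcal A. \tag{2.4}$$

These are exactly the standing assumptions of [1].

We write $F_\#$ for the pushforward by a map $F$, and $\Pi(\mu_i,\nu_i)$ for the set of nonnegative measures on $X\times X$ with marginals $\mu_i$ and $\nu_i$. The minimum of $\int c_i\,\mathrm d\gamma_i$ over this weakly-∗ compact set is denoted by $T_{c_i}(\mu_i,\nu_i)$. The *Pareto problem*, (2.7) in [1], is

$$\sup_{\beta\in\mathcal A}W(\beta),\qquad W(\beta):=\int_XU(y,\beta(y))\,\mathrm dm(y)-\sum_iT_{c_i}(\mu_i,\beta_im). \tag{2.5}$$

For $q\in\mathbb R^N$ and $p\in C(X)^N$, define the consumer surplus and the (continuous) unit profits by

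$$V(y,q):=\sup_{b\in\mathbb R_+^N}\{U(y,b)-q\cdot b\},\qquad \pi_i^p(x):=\max_{y\in X}\{p_i(y)-c_i(x,y)\}.$$

In the notation of [1], $\pi_i^p=-p_i^{c_i}$. The *price problem*, (3.15) in [1], is

$$D:=\inf_{p\in C(X)^N}J(p),\qquad J(p):=\int_XV(y,p(y))\,\mathrm dm(y)+\sum_i\int_X\pi_i^p\,\mathrm d\mu_i. \tag{2.6}$$

**Measurability.** After replacing $U(y,\cdot)$ by $0$ on a Borel $m$-null set, we may assume that (2.2), (2.3) and $U(y,\overline\alpha(y))>-\infty$ hold for every $y$, and that $U(\cdot,b)$ is Borel for rational $b$. By (2.2), $U(y,b)=\lim_nU(y,2^{-n}\lceil2^nb\rceil)$. Hence the supremum defining $V$ can be restricted to rational $b$, and both $U$ and $V$ are jointly Borel.

**Properties of $V$.** The function $V(y,\cdot)$ is convex, lsc and nonincreasing. Since $U(y,\cdot)$ is nondecreasing, $V(y,\cdot)$ equals $+\infty$ outside $\mathbb R^N_+$. Moreover,

$$V(y,q)\ge U(y,\overline\alpha(y))-q\cdot\overline\alpha(y),\qquad V(y,q)\le C_\delta\ \text{ if }\min_iq_i\ge\delta>0, \tag{2.7}$$

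where $U(\cdot,\overline\alpha(\cdot))$ is integrable by (2.3) and (2.4). In particular, the convex function $V(y,\cdot)$ is finite, hence continuous, on $(0,\infty)^N$. We also have

$$U(y,b)=\inf_{q\in\mathbb Q^N\cap(0,\infty)^N}\{V(y,q)+q\cdot b\}\quad\text{for all }b\in\mathbb R_+^N. \tag{2.8}$$

Indeed, a proper lsc convex function on $\mathbb R^N$ equals its biconjugate [8, Theorem 12.2]. Applied to $-U(y,\cdot)$, extended by $+\infty$, this gives (2.8) with $q$ ranging over $\mathbb R^N_+$. Rounding $q$ up to a positive rational vector does not increase $V(y,q)$ and changes $q\cdot b$ as little as we wish.

## 3 Existence and duality

Assumptions (2.1)–(2.4) are in force from now on. Let $\beta\in\mathcal A$ and $p\in C(X)^N$, and let $\gamma_i\in\Pi(\mu_i,\beta_im)$ be optimal for the cost $c_i$. The marginal constraints give

$$\begin{aligned}J(p)-W(\beta)={}&\int_X\big[V(y,p(y))+p(y)\cdot\beta(y)-U(y,\beta(y))\big]\,\mathrm dm(y)\\&+\sum_i\int_{X\times X}\big[\pi_i^p(x)-p_i(y)+c_i(x,y)\big]\,\mathrm d\gamma_i(x,y).\end{aligned} \tag{3.1}$$

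The left-hand side is well defined, since $J>-\infty$ by (2.7) and $W<+\infty$ by (2.3). All the brackets are nonnegative, so $W\le D$ on $\mathcal A$. In particular, $D$ lies between $W(\overline\alpha)$ and $J(1,\dots,1)$ and is finite.

### 3.1 A minimax lemma

Let $\Gamma$ be the set of $N$-tuples $\gamma=(\gamma_1,\dots,\gamma_N)$ of nonnegative measures on $X\times X$ such that $\gamma_i$ has first marginal $\mu_i$. It is nonempty, convex and weakly-∗ compact. Let $\mathcal P$ be the set of Borel maps $p:X\to[\delta,1/\delta]^N$, where $\delta\in(0,1)$ may depend on $p$. On $\Gamma\times\mathcal P$, define

$$L(\gamma,p):=\int_XV(y,p(y))\,\mathrm dm(y)+\sum_i\int_{X\times X}\big[p_i(y)-c_i(x,y)\big]\,\mathrm d\gamma_i(x,y).$$

This Lagrangian is finite by (2.7), convex in $p$ and affine in $\gamma$. When $p\in\mathcal P$ is continuous, $L(\cdot,p)$ is weakly-∗ continuous and

$$\sup_{\gamma\in\Gamma}L(\gamma,p)=J(p). \tag{3.2}$$

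The inequality $\le$ is clear. For the converse, fix $\eta>0$ and a dense sequence in $X$. Let $F_i(x)$ be the first term $y$ of this sequence with $p_i(y)-c_i(x,y)>\pi^p_i(x)-\eta$. The maps $F_i$ are Borel, and $\gamma_i=(\mathrm{id},F_i)_\#\mu_i$ gives $L(\gamma,p)\ge J(p)-\eta\sum_i\mu_i(X)$.

**Lemma 3.1.** *There exists $\gamma\in\Gamma$ such that $L(\gamma,p)\ge D$ for every $p\in\mathcal P$.*

*Proof.* Consider first finitely many continuous prices $p^1,\dots,p^n\in\mathcal P$. Let $\gamma$ minimize the continuous function $\sum_k(D-L(\cdot,p^k))_+^2$ on $\Gamma$, and set

$$t_k:=(D-L(\gamma,p^k))_+,\qquad t:=\sum_kt_k.$$

Differentiating at $\gamma$ along the segment towards any $\gamma'\in\Gamma$ gives

$$\sum_kt_kL(\gamma',p^k)\le\sum_kt_kL(\gamma,p^k)=tD-\sum_kt_k^2.$$

If $t>0$, convexity in $p$ and (3.2) yield

$$J\Big(\frac1t\sum_kt_kp^k\Big)\le D-\frac1t\sum_kt_k^2<D,$$

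contrary to the definition of $D$. Hence $L(\gamma,p^k)\ge D$ for all $k$.

The closed sets $\{\gamma\in\Gamma:L(\gamma,p)\ge D\}$, for continuous $p\in\mathcal P$, thus have the finite intersection property. By compactness they have a common point $\gamma$. Let $\nu_i$ be the second marginal of $\gamma_i$, and put $\lambda:=m+\sum_i\nu_i$.

Now let $p:X\to[\delta,1/\delta]^N$ be Borel. By density of $C(X)$ in $L^1(\lambda)$ and truncation, $p$ is the $\lambda$-a.e. limit of continuous maps $p^j:X\to[\delta,1/\delta]^N$. The continuity of $V(y,\cdot)$, the bounds (2.7) and dominated convergence give $L(\gamma,p)=\lim_jL(\gamma,p^j)\ge D$. □

### 3.2 Integrable optimizers and duality

**Proposition 3.2.** *Under (2.1)–(2.4), the Pareto problem (2.5) has a solution and its value is $D$.*

*Proof.* Take $\gamma$ from Lemma 3.1, with second marginals $\nu_i$. By the Lebesgue decomposition, there is a Borel set $S$ with $m(S)=0$ outside which every $\nu_i$ is absolutely continuous with respect to $m$. Cancel the deliveries to $S$ by setting

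$$\widetilde\gamma_i:=R_\#\gamma_i,\qquad R(x,y):=\begin{cases}(x,y)&\text{if }y\notin S,\\(x,x)&\text{if }y\in S.\end{cases}$$

The first marginals are unchanged. For any Borel set $B$ with $m(B)=0$,

$$\widetilde\gamma_i(X\times B)\le\nu_i(B\setminus S)+\mu_i(B)=0.$$

Hence $\widetilde\gamma_i\in\Pi(\mu_i,\beta_im)$ for some $\beta\in\mathcal A$.

Let $p:X\to[\delta,1/\delta]^N$ be Borel, and let $p'\in\mathcal P$ equal $p$ outside $S$ and $(\delta,\dots,\delta)$ on $S$. Since $m(S)=0$, the prices $p$ and $p'$ give the same integral of $V$. For $y\in S$, assumption (2.1) gives

$$p'_i(y)-c_i(x,y)\le\delta\le p_i(x)-c_i(x,x).$$

Therefore $D\le L(\gamma,p')\le L(\widetilde\gamma,p)$. As $\widetilde\gamma_i\in\Pi(\mu_i,\beta_im)$, it follows that, for every $p\in\mathcal P$,

$$D\le\int_X\big[V(y,p(y))+p(y)\cdot\beta(y)\big]\,\mathrm dm(y)-\sum_iT_{c_i}(\mu_i,\beta_im). \tag{3.3}$$

Enumerate $\mathbb Q^N\cap(0,\infty)^N$ as $q^1,q^2,\dots$. Let $p^n(y)$ be the first of $q^1,\dots,q^n$ that minimizes $V(y,q)+q\cdot\beta(y)$ among these $n$ vectors. Then $p^n\in\mathcal P$. For $p=p^n$, the brackets in (3.3) are integrable, and by (2.8) they decrease to $U(y,\beta(y))$ as $n\to\infty$. Monotone convergence gives $D\le W(\beta)$. Since $W\le D$ on $\mathcal A$, both claims follow. □

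### 3.3 Existence of optimal prices

The qualification condition of [1] requires that, for some $\overline\alpha\in\mathcal A$ and $\varepsilon\in(0,1)$,

$$A:=\int_XU(y,(1-\varepsilon)\overline\alpha(y))\,\mathrm dm(y)>-\infty. \tag{3.4}$$

It serves only to show that (2.6) is attained. The argument follows that of [1, Proposition 3.4].

**Proposition 3.3.** *Assume (2.1)–(2.4), (3.4) and $\mu_i(X)>0$ for every $i$. Then the price problem (2.6) has a solution.*

*Proof.* Given $p\in C(X)^N$, set $\widehat p_i(y):=\min_x\{\pi_i^p(x)+c_i(x,y)\}$. Then $\widehat p\ge p$ and $\pi^{\widehat p}\le\pi^p$, so $J(\widehat p)\le J(p)$. Hence there is a minimizing sequence whose terms $p$ satisfy $J(p)\le D+1$ and

$$|p_i(y)-p_i(y')|\le\max_x|c_i(x,y)-c_i(x,y')|\quad\text{for all }y,y'\in X. \tag{3.5}$$

For such a term, let $M_i:=\max p_i$. Since $J(p)$ is finite, $p\ge0$ holds $m$-a.e., so $M_i\ge0$. Using $\pi_i^p\ge M_i-\max c_i$, and testing $V$ with $b=(1-\varepsilon)\overline\alpha(y)$, we get

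$$D+1\ge J(p)\ge A+\sum_i(\varepsilon M_i-\max c_i)\,\mu_i(X).$$

Thus the $M_i$ are bounded along the sequence. By (3.5) and Ascoli's theorem, a subsequence converges uniformly. Along it, the profits converge uniformly. The integral of $V$ is lsc along it by Fatou's lemma, the lower bound in (2.7) and the lower semicontinuity of $V(y,\cdot)$. The limit therefore solves (2.6). □

**Remark 3.4.** The condition $\mu_i(X)>0$ is used tacitly in [1] and cannot be dropped. Let $X$ be a single point of unit mass, $\alpha=(1,0)$ and $U(b)=\sqrt{b_1}+\sqrt{b_2}$. All the other assumptions hold. However, $J(p)=p_1+\frac1{4p_1}+\frac1{4p_2}$ on $(0,\infty)^2$ and $J=+\infty$ elsewhere, so $J$ has no minimizer.

## 4 Optimality conditions and the second welfare theorem

### 4.1 Extremality conditions

Let $\beta$ be any solution of (2.5), let $p$ be any solution of (2.6), and let $\gamma_i\in\Pi(\mu_i,\beta_im)$ be optimal for $c_i$. By Proposition 3.2, the left-hand side of (3.1) is zero, so each bracket vanishes almost everywhere. The first bracket gives

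$$U(y,\beta(y))=V(y,p(y))+p(y)\cdot\beta(y)\quad\text{for $m$-a.e. }y. \tag{4.1}$$

The others are continuous, so for each $i$,

$$\pi_i^p(x)=p_i(y)-c_i(x,y)\quad\text{for all }(x,y)\text{ in the support of }\gamma_i. \tag{4.2}$$

### 4.2 The welfare theorem with transport costs

Following [1], a pair $(\beta,p)\in\mathcal A\times C(X)^N$ is an *equilibrium with monetary endowment* $w:X\to\mathbb R$ if the following conditions hold.

- **Free mobility of trade.** Each unit of good $i$ held at $x$ earns the best available net price, $\pi_i(x)=\pi_i^p(x)$.
- **Utility maximization.** For $m$-a.e. $y$, the bundle $\beta(y)$ maximizes $U(y,\cdot)$ on the budget set
$$\{b\in\mathbb R^N_+:\ p(y)\cdot b\le\pi(y)\cdot\alpha(y)+w(y)\}.$$
- **Market clearing.** For each $i$, some plan $\gamma_i\in\Pi(\alpha_im,\beta_im)$ satisfies $\pi_i(x)=p_i(y)-c_i(x,y)$ on its support.

**Theorem 4.1** (Bacon, Carlier and Nazaret [1]). *Assume (2.1)–(2.4).*

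1. *The Pareto problem (2.5) has a solution, and its value equals that of the price problem (2.6).*
2. *For every solution $\beta$ of (2.5) and every solution $p$ of (2.6), the pair $(\beta,p)$ is an equilibrium with monetary endowment $w:=p\cdot\beta-\pi\cdot\alpha$, where $\pi:=\pi^p$.*
3. *If moreover (3.4) holds and $\mu_i(X)>0$ for every $i$, then (2.6) has a solution. In that case every solution of (2.5) is supported by continuous prices.*

*Proof.* Assertion 1 is Proposition 3.2. In assertion 2, free mobility holds by the choice of $\pi$, and market clearing is (4.2). By the choice of $w$, the budget constraint at $y$ reads $p(y)\cdot b\le p(y)\cdot\beta(y)$, which $\beta(y)$ satisfies. If (4.1) holds at $y$, every $b$ in the budget set satisfies

$$U(y,b)\le V(y,p(y))+p(y)\cdot b\le V(y,p(y))+p(y)\cdot\beta(y)=U(y,\beta(y)).$$

This proves assertion 2. Assertion 3 follows from it and Proposition 3.3. □

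## References

[1] Xavier Bacon, Guillaume Carlier, and Bruno Nazaret. A spatial Pareto exchange economy problem. Preprint hal-03480323v2, 2021.

[2] Guy Bouchitté and Michel Valadier. Integral representation of convex functionals on a space of measures. *J. Funct. Anal.*, 80(2):398–420, 1988.

[3] George W. Brown and John von Neumann. Solutions of games by differential equations. In *Contributions to the Theory of Games*, Annals of Mathematics Studies 24, pages 73–79. Princeton University Press, 1950.

[4] Ky Fan. Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.*, 39:42–47, 1953.

[5] Alfred Galichon. *Optimal transport methods in economics*. Princeton University Press, 2016.

[6] János Komlós. A generalization of a problem of Steinhaus. *Acta Math. Acad. Sci. Hungar.*, 18:217–229, 1967.

[7] Matthias Liero, Alexander Mielke, and Giuseppe Savaré. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Invent. Math.*, 211(3):969–1117, 2018.

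[8] R. T. Rockafellar. *Convex analysis*. Princeton University Press, 1970.

[9] R. T. Rockafellar. Integrals which are convex functionals. II. *Pacific J. Math.*, 39:439–469, 1971.

[10] Filippo Santambrogio. *Optimal transport for applied mathematicians*. Birkhäuser/Springer, Cham, 2015.
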